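# Expected improvement with the Gaussian kernel: A doubly exponential rate and an arcsine law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless optimisation by expected improvement on $[-1,1]^d$ when the kernel is Gaussian and its parameters may be refitted at every step, for example by maximum likelihood. The objective may be an element of the reproducing kernel Hilbert space, a polynomial, or a sample path of the prior. If it has finitely many critical points on each face and $d\ge2$, the regret after $n$ evaluations is at most $\exp(-\exp(cn^{1/d}\log n))$. This rate is sharp for sample paths. If the lengthscales converge, the evaluation points asymptotically follow the product arcsine law, regardless of the objective. For $d\ge3$ the condition on critical points cannot be dropped.

## 1 Introduction

Expected improvement is the standard rule for choosing evaluation points in Bayesian optimisation. Having evaluated a function $f$ at $x_1,\ldots,x_n\in\Omega$, one conditions a Gaussian process $f_{\mathrm{GP}}$ on the data and selects
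$$
x_{n+1}\in\operatorname*{arg\,max}_{x\in\Omega}\ \mathbb E\big[(y_n-f_{\mathrm{GP}}(x))_+\mid\text{data}\big],\qquad\text{where}\quad y_n=\min_{i\le n}f(x_i).
$$
Performance is measured by the *regret* $r_n=y_n-\min_\Omega f$. In a very common version, which goes back to Jones et al. (1998), the kernel is Gaussian and its parameters are refitted by maximum likelihood after each evaluation.

To our knowledge, it has remained open whether this version converges in more than one dimension. There are three obstacles. Maximum likelihood can drive the prior variance to zero, which suppresses exploration. The posterior variance can tend to zero in regions that are never visited. Finally, the reproducing kernel Hilbert space (RKHS) contains no non-zero polynomial and almost no sample path of the prior.

We overcome these obstacles by showing that the algorithm runs out of things to exploit. Evaluations in a small cluster reveal little more than a Taylor polynomial at its centre, so only $O(\log\log(1/\varepsilon))$ of them are useful at precision $\varepsilon$. When $d\ge2$, nearly all evaluations are therefore spent on exploration.

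### 1.1 Related Literature

Vazquez and Bect (2010) proved that the evaluation points are dense if the kernel has the *no-empty-ball property*, which the Gaussian kernel lacks. For the Gaussian kernel with fixed parameters and $f$ in its RKHS, Bull (2011) proved $r_n=O(n^{-1/d})$. He also showed that maximum likelihood can destroy convergence for kernels of finite smoothness, and restored it by multiplying the variance estimate by $n$. His counterexample does not cover the Gaussian kernel. For a fixed prior and $f$ in the RKHS, Vazquez and Petit (2026) improved the rate to $\exp(-cn^{1/d}\log n)$, the minimax order over RKHS balls. For a branch-and-bound method and a non-degenerate optimum, de Freitas et al. (2012) obtained a nearly exponential rate.

The closest work is that of Yarotsky, which concerns $d=1$ and a fixed prior. He showed that the points can collapse to a single location and that convergence can fail for infinitely differentiable $f$ (Yarotsky, 2013a). He also proved exponential convergence when $f$ is analytic in a sufficiently large complex domain (Yarotsky, 2013b). The latter proof uses the convergence of univariate interpolation at arbitrary nodes, which fails for $d\ge2$.

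Several of our tools have precedents. Volume arguments such as Lemma 3.1 come from the analysis of greedy algorithms (DeVore et al., 2013; Santin and Haasdonk, 2017), and Vazquez and Petit (2026) combine them with a one-step inequality related to Lemma 4.2. Lemma 2.1 rests on a Markov-type inequality for exponential sums (cf. Borwein and Erdélyi, 1995). The arcsine law is the limit distribution of Fekete points in the cube (Berman et al., 2011). We derive it by dimension counting in the manner of Landau (1967).

### 1.2 Contributions

- Theorem 4.4 gives the rate $\exp(-\exp(c\min\{n,n^{1/d}\log n\}))$. It allows unmodified maximum likelihood estimation of the variance and objectives outside the RKHS. Its constants depend on $f$, so it does not conflict with minimax lower bounds.
- Theorem 4.6 gives a matching lower bound for sample paths when $d\ge2$.
- Theorem 5.2 gives the arcsine law for $d\ge2$. In particular the points are dense, in contrast to Yarotsky's univariate example.
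- Theorem 6.1 shows that for $d\ge3$ the algorithm can fail on a quadratic polynomial with infinitely many critical points.

### 1.3 Notation

Throughout, $\Omega=[-1,1]^d$ and $L_n=n^{1/d}\log n$. The $l$th coordinate of $x$ is $x^{(l)}$, and we use standard notation for multi-indices $\alpha\in\mathbb N_0^d$. Positive constants $c$ and $C$ may change from line to line. They may depend on $d$, $f$, the initial design and the constants in our assumptions, but not on the number of evaluations.

## 2 Expected Improvement with the Gaussian Kernel

### 2.1 Gaussian Process Interpolation

Let $\Theta=\{\theta:\theta_-\le\theta\le\theta_+\}$ be a compact box in $(0,\infty)^d$. By enlarging it we may assume that $\theta_+=(\vartheta,\ldots,\vartheta)$. Put
$$
\omega_\theta(x)=\exp\Big(-\frac12\sum_{l=1}^d\theta^{(l)}(x^{(l)})^2\Big)\qquad\text{and}\qquad K_\theta(x,x')=\omega_\theta(x-x').
$$
The RKHS $\mathcal H_\theta$ of $K_\theta$, with norm $\|\cdot\|_\theta$, consists of entire functions that vanish at infinity in $\mathbb R^d$. It has the orthonormal basis (Minh, 2010)
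$$
\phi_\alpha(x)=\omega_\theta(x)\sqrt{\theta^\alpha/\alpha!}\;x^\alpha .
$$
If $\gamma_\theta$ is the density of $\mathrm N(0,\operatorname{diag}\theta)$, then
$$
\Big\|\sum_ia_iK_\theta(\cdot,x_i)\Big\|_\theta^2=\int\Big|\sum_ia_ie^{\mathrm i\xi\cdot x_i}\Big|^2\gamma_\theta(\xi)\,\mathrm d\xi. \tag{2.1}
$$

As in Jones et al. (1998) and Bull (2011), the model has covariance $\sigma^2K_\theta$ and an unknown constant mean, which is given a flat prior. Given data on $X=\{x_1,\ldots,x_j\}$, the posterior standard deviation is $\sigma P_{X,\theta}$, where
$$
P_{X,\theta}(x)=\min\Big\{\Big\|K_\theta(\cdot,x)-\sum_ia_iK_\theta(\cdot,x_i)\Big\|_\theta:\ \sum_ia_i=1\Big\}. \tag{2.2}
$$
The posterior mean is $s(x)=\sum_ia_if(x_i)$ with the minimising weights. Equivalently, $s$ is the interpolant of the form "constant plus $g$", where $g=\sum_i\beta_iK_\theta(\cdot,x_i)$ and $\sum_i\beta_i=0$.

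The function $P_{X,\theta}$ is at most $2$, is $C$-Lipschitz, vanishes exactly on $X$, and decreases as $X$ grows. Because $\gamma_\theta\le C\gamma_{\theta'}$ for $\theta\le\theta'$ in $\Theta$, (2.1) gives
$$
P_{X,\theta}\le CP_{X,\theta'}\qquad\text{whenever }\theta\le\theta'. \tag{2.3}
$$

### 2.2 The Algorithm

Start from distinct points $x_1,\ldots,x_{n_0}\in\Omega$ and write $X_j=\{x_1,\ldots,x_j\}$. At step $j\ge n_0$, choose $\theta_j\in\Theta$ and $\sigma_j>0$ by any rule. Let $s_j$, $g_j$ and $P_j$ be the functions above for $(X_j,\theta_j)$, and put $u_j=s_j-y_j$. The point $x_{j+1}$ is any maximiser over $\Omega$ of
$$
\mathrm{EI}_j(x)=\mathbb E\big[(\sigma_jP_j(x)\zeta-u_j(x))_+\big],\qquad\zeta\sim\mathrm N(0,1).
$$
This function vanishes exactly on $X_j$, so the points are distinct. From the definition,
$$
\max\Big\{-u_j,\ \frac{\sigma_jP_j}{\sqrt{2\pi}}-\frac{u_j}2\Big\}\le\mathrm{EI}_j\le(-u_j)_++\sigma_jP_j, \tag{2.4}
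$$
where the second lower bound comes from restricting to $\zeta>0$. Outside $X_j$,
$$
\mathrm{EI}_j=\sigma_jP_j\,h\Big(\frac{u_j}{\sigma_jP_j}\Big),\qquad\text{where}\quad h(t)=\mathbb E(\zeta-t)_+ . \tag{2.5}
$$
The function $h$ is strictly decreasing, and $ce^{-t^2}\le h(t)\le e^{-t^2/2}$ for $t\ge0$.

### 2.3 Assumptions

**(A1)** There is $A>0$ such that $A^{-1}j^{-A}\le\sigma_j\le Aj^A$ for all $j$.

**(A2)** There is a tempered distribution $S$ such that $f(x)=\langle S,\ \xi\mapsto\gamma_{\theta_-}(\xi)^{1/2}e^{\mathrm i\xi\cdot x}\rangle$.

**(A3)** The set $\mathcal C=\{x\in\Omega:G(x)=0\}$ is finite, where $G(x)=\sum_l\big[(1-(x^{(l)})^2)\,\partial_lf(x)\big]^2$.

Assumption (A2) implies that $f$ is entire. Taking $S\in L^2$ gives $\mathcal H_{\theta_-}$. Taking $S$ of compact support gives all polynomials, trigonometric polynomials and their products. Taking for $S$ the Fourier transform of white noise gives almost every sample path of $\mathrm{GP}(0,K_{\theta_-})$.

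The set $\mathcal C$ consists of the critical points of the restrictions of $f$ to the faces of $\Omega$, including the interior and the vertices. For $d=1$, every non-constant entire function satisfies (A3).

In any dimension, (A3) is generic. Indeed, $(\phi_\alpha)_{|\alpha|\le1}$ is an immersion of $\mathbb R^d$ into $\mathbb R^{d+1}$. By the parametric transversality theorem, for almost every choice of coefficients the function $f+\sum_{|\alpha|\le1}c_\alpha\phi_\alpha$ has only non-degenerate critical points on the affine hull of each face. It therefore satisfies (A3). By Fubini's theorem, so does almost every sample path.

The next lemma says that, on finite sets, a function satisfying (A2) behaves like an element of the RKHS whose norm grows polynomially.

**Lemma 2.1.** *Assume (A2). There is $\kappa$ such that, for all $\theta\in\Theta$, distinct $v_1,\ldots,v_n\in\Omega$ and real $a_1,\ldots,a_n$,*
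$$
\Big|\sum_ia_if(v_i)\Big|\le Cn^\kappa\Big\|\sum_ia_iK_\theta(\cdot,v_i)\Big\|_\theta .
$$

*Proof.* By (2.1) it suffices to consider $\theta=\theta_-$. We work in $L^2(\gamma_\theta)$. Fix $l$ and let $D=\partial_l$. Its adjoint is $D^*=-\partial_l+\xi^{(l)}/\theta^{(l)}$, and $DD^*-D^*D=1/\theta^{(l)}$. Hence
$$
\|D^*q\|^2=\|Dq\|^2+\|q\|^2/\theta^{(l)} \tag{2.6}
$$
for smooth $q$ whose derivatives grow at most polynomially.

Let $e_1,\ldots,e_n$ be the Gram–Schmidt orthonormalisation of the functions $e^{\mathrm i\xi\cdot v_i}$, and let $V$ be their span. The exponentials are eigenfunctions of $D$. Thus $DV\subset V$, and the matrix $D_{ab}=\langle De_b,e_a\rangle$ is upper triangular with diagonal entries of modulus at most one. By Bessel's inequality and (2.6),
$$
\sum_{a\le k}\sum_{b\le n}|D_{ab}|^2\le\sum_{a\le k}\|D^*e_a\|^2=\sum_{a,b\le k}|D_{ab}|^2+\frac k{\theta^{(l)}} .
$$
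So $\sum_{b>k}|D_{kb}|^2\le k/\theta^{(l)}$ for each $k$, and $D$ has norm at most $Cn$ on $V$.

Now let $q=\sum_ia_ie^{\mathrm i\xi\cdot v_i}$. Since $S$ is tempered, there is $\kappa$ such that
$$
\Big|\sum_ia_if(v_i)\Big|=|\langle S,\gamma_\theta^{1/2}q\rangle|\le C\sum_{|\alpha|+|\beta|\le\kappa}\|\xi^\alpha\partial^\beta q\|\le C\sum_{|\beta|\le\kappa}\|\partial^\beta q\|\le Cn^\kappa\|q\| .
$$
The middle inequality follows by induction on $|\alpha|$ from (2.6) and $\xi^{(l)}=\theta^{(l)}(D+D^*)$. Equation (2.1) completes the proof. ∎

Apply the lemma to the combination in (2.2) and to $\|g_j\|_{\theta_j}^2=\sum_i\beta_if(x_i)$. This gives
$$
|f-s_j|\le Cj^\kappa P_j\quad\text{on }\Omega\qquad\text{and}\qquad\|g_j\|_{\theta_j}\le Cj^\kappa. \tag{2.7}
$$
Because $u_j$ vanishes at the best point of $X_j$, the function $u_j$ and its derivatives of order at most two are also bounded by $Cj^\kappa$.

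**Remark 2.2.** The maximum likelihood estimate of the variance is $\sigma_j^2=\|g_j\|_{\theta_j}^2/j$. We have $2\|g_j\|_{\theta_j}\ge|f(x_a)-f(x_b)|$ for $a,b\le n_0$. So (2.7) shows that this estimate satisfies (A1) whenever the initial data are not constant, however $\theta_j\in\Theta$ is chosen. A fixed variance also satisfies (A1).

## 3 Bounds on the Posterior Variance

### 3.1 Upper Bounds from Taylor Expansions

Write $\bar P_X=P_{X,\theta_+}$. For $E\subset\Omega$, let $\mathcal N(E,\eta)$ be the greatest length of a sequence $v_1,v_2,\ldots$ in $E$ such that $\bar P_{\{v_1,\ldots,v_{i-1}\}}(v_i)\ge\eta$ for every $i\ge2$.

**Lemma 3.1.** *For $t\ge2$ we have $\mathcal N(\Omega,e^{-t})\le C(t/\log t)^d$. If $E$ lies in a ball of radius $e^{-s}$ with $s\ge\max\{1,\log\vartheta\}$, then $\mathcal N(E,e^{-t})\le C(1+t/s)^d$.*

*Proof.* Let $\theta=\theta_+$ and let $E$ lie in a ball with centre $a$ and radius $r$. The functions $\phi_\alpha(\cdot-a)$ form an orthonormal basis of $\mathcal H_\theta$. For $x\in E$, the squared distance from $K_\theta(\cdot,x)$ to the span of those with $|\alpha|<k$ is
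$$
\sum_{|\alpha|\ge k}\phi_\alpha(x-a)^2=e^{-\vartheta|x-a|^2}\sum_{p\ge k}\frac{(\vartheta|x-a|^2)^p}{p!}\le\frac{(\vartheta r^2)^k}{k!}=:\delta^2 .
$$
Apart from the Gaussian factor, this tail is the posterior variance of the exponential kernel given derivatives at $a$ (Karvonen et al., 2023, Thm. 2.1). The span has dimension at most $q=k^d$.

Suppose that $\mathcal N(E,\eta)>2q$. The $2q$ vectors $K_\theta(\cdot,v_i)-K_\theta(\cdot,v_1)$, $2\le i\le2q+1$, have Gram–Schmidt lengths at least $\eta$. The product of their singular values is therefore at least $\eta^{2q}$. The squares of all the singular values sum to at most $8q$, and those of the $q$ smallest to at most $8q\delta^2$. By the inequality of arithmetic and geometric means, the product is at most $(8\delta)^q$. Hence $\eta^2\le8\delta$.

It follows that $\mathcal N(E,e^{-t})\le2k^d$ whenever $(\vartheta r^2)^k/k!<e^{-4t}/64$. Take $k=\lceil Ct/\log t\rceil$ for the first claim and $k=\lceil4t/s\rceil+5$ for the second. ∎

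### 3.2 Lower Bounds from Chebyshev Expansions

Let $T_\alpha$ be the tensor product Chebyshev polynomials. They are bounded by one on $\Omega$ and orthogonal for the *arcsine law*
$$
\mathrm d\mu(x)=\prod_{l=1}^d\frac{\mathrm dx^{(l)}}{\pi\sqrt{1-(x^{(l)})^2}},
$$
with $\int T_\alpha^2\,\mathrm d\mu\ge2^{-d}$. Put $\lambda_\alpha=(\theta/4)^\alpha/\alpha!$ and $\psi_\alpha=\omega_\theta\sqrt{\lambda_\alpha}\,T_\alpha$. Let $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ be the numbers $\lambda_\alpha$ in decreasing order. By Stirling's formula and $\#\{|\alpha|\le k\}\sim k^d/d!$, uniformly in $\theta\in\Theta$,
$$
\log\frac1{\lambda_\alpha}=|\alpha|\log|\alpha|+O(|\alpha|)\qquad\text{and}\qquad\log\frac1{\lambda_{(N)}}\sim k_N\log k_N,\quad k_N=(d!N)^{1/d}. \tag{3.1}
$$

**Lemma 3.2.** *The matrices that express $(\phi_\alpha)$ in terms of $(\psi_\alpha)$, and conversely, are bounded on $\ell^2$ uniformly in $\theta\in\Theta$. Moreover, $\max_\Omega P_{X,\theta}^2\ge c\lambda_{(j+1)}$ for every set $X$ of $j$ points.*

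*Proof.* By taking tensor products, it suffices to prove the first claim for $d=1$. For $0\le i\le p/2$, the number $R=\sqrt{p!(p-2i)!}/(p-i)!$ lies in $[1,2^i]$. The coefficient of $T_{p-2i}$ in $(2x)^p$ is at most $2\binom pi$. The coefficient of $(2x)^{p-2i}$ in $T_p$ has modulus at most $\binom{p-i}i$. Since $\phi_p=\omega_\theta\sqrt{\lambda_p}(2x)^p$, the entries $(p,p-2i)$ of the two matrices are bounded by
$$
\frac{2R(\theta/4)^i}{i!}\qquad\text{and}\qquad\frac{(\theta/4)^i}{R\,i!}.
$$
All other entries vanish. Summing over diagonals bounds both operator norms by $2e^{\theta/2}$.

For the second claim, take the $j+1$ indices with the largest $\lambda_\alpha$. Some function $g=\omega_\theta\sum c_\alpha T_\alpha$ with these indices and $\sum c_\alpha^2=1$ vanishes on $X$. The first claim gives $\|g\|_\theta\le C\lambda_{(j+1)}^{-1/2}$, and orthogonality gives $\max_\Omega|g|\ge c$. Finally, $|g|\le\|g\|_\theta P_{X,\theta}$ by (2.2). ∎

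## 4 Rate of Convergence

We assume (A1)–(A3) in this section and the next. Estimates hold for all sufficiently large $n$, uniformly over the steps $n_0\le j\le n$. The letter $M$ denotes a quantity of the form $n^C$, whose exponent may change from line to line. For step $j$, put
$$
p_j=P_j(x_{j+1}),\quad b_j=u_j(x_{j+1}),\quad z_j=\frac{b_j}{p_j},\quad w_j=\max\{p_j,|b_j|\},\quad\varepsilon_j=\max_\Omega\mathrm{EI}_j .
$$
By (2.4) and (2.5),
$$
\varepsilon_j\le Mw_j,\qquad\text{and}\qquad\varepsilon_j\le2\sigma_j\exp\big(-z_j^2/(2\sigma_j^2)\big)\quad\text{if }z_j\ge0. \tag{4.1}
$$

### 4.1 Counting the Steps

A step with small $w_j$ must land near a critical point.

**Lemma 4.1.** *There is $\nu>0$ such that $\operatorname{dist}(x_{j+1},\mathcal C)^\nu\le Mw_j$.*

*Proof.* Put $v=u_j+2\varepsilon_j$. The lower bounds in (2.4) give $|u_j|\le v$ and $P_j\le Mv$ on $\Omega$. By (2.7), it follows that $|f-y_j|\le Mv$ on $\Omega$. Let $x=x_{j+1}$ and $t=\sqrt{w_j}$, so that $v(x)\le Mt^2$ by (4.1).

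Fix $l$ and let $e$ be the $l$th coordinate vector. If $1-|x^{(l)}|<t$, the $l$th term of $G(x)$ is at most $Ct^2$. Otherwise $x\pm te\in\Omega$, and the bound on the second derivatives of $u_j$ gives
$$
v(x+te)+v(x-te)\le2v(x)+Mt^2\le Mt^2 .
$$
Hence $|f(x+te)-f(x-te)|\le Mt^2$, and so $|\partial_lf(x)|\le Mt$. Summing over $l$ gives $G(x)\le Mw_j$.

The Łojasiewicz inequality states that an analytic function $G\ge0$ on the cube, with non-empty zero set $\mathcal C$ there, satisfies $\operatorname{dist}(\cdot,\mathcal C)^\nu\le CG$ for some $\nu>0$ (Bierstone and Milman, 1988, Thm. 6.4). The claim follows. ∎

The next lemma bounds the improvement predicted at one step by the uncertainty at any earlier step.

**Lemma 4.2.** *If $n_0\le i<j\le n$, then $\max\{p_j,-b_j\}\le M\max\{\bar P_{X_i}(x_{i+1}),\bar P_{X_i}(x_{j+1})\}$.*

*Proof.* Call the maximum on the right $q$. By (2.3) and monotonicity, $p_i$, $p_j$ and $P_i(x_{j+1})$ are at most $Cq$. By (2.4) and (2.7),
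$$
y_i-f(x_{j+1})-Mq\le\mathrm{EI}_i(x_{j+1})\le\mathrm{EI}_i(x_{i+1})\le(y_i-f(x_{i+1}))_++Mq .
$$
Since $(y_i-f(x_{i+1}))_+=y_i-y_{i+1}$, we obtain $y_{i+1}-f(x_{j+1})\le Mq$. Because $y_j\le y_{i+1}$, it follows that $-b_j\le y_j-f(x_{j+1})+Mp_j\le Mq$. ∎

**Proposition 4.3.** *There is $C_0$ such that the following hold whenever $\tau\ge t\ge C_0\log n$ and $\Lambda\ge2$.*

*(i) At most $C(\tau/\log\tau)^d$ steps $j\le n$ satisfy $z_j\le e^\tau$ and $w_j\ge e^{-\tau}$.*

*(ii) At most $C(\tau/t)^d+C\log\Lambda$ steps $j\le n$ satisfy $z_j\le e^\tau$ and $e^{-\Lambda}\le w_j<e^{-t}$.*

*Proof.* Consider the steps with $x_{j+1}\in E$, $z_j\le e^\tau$ and $w_j\ge\eta$. Each has $\max\{p_j,-b_j\}\ge\eta e^{-\tau}$. List them in order and group them into disjoint consecutive pairs $(i,j)$. If $C_0$ is large, Lemma 4.2 gives for each pair a point $v\in\{x_{i+1},x_{j+1}\}$ with $\bar P_{X_i}(v)\ge\eta e^{-2\tau}$. The points selected from earlier pairs belong to $X_i$. The number of these steps is therefore at most
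$$
2\mathcal N(E,\eta e^{-2\tau})+1. \tag{4.2}
$$
With $E=\Omega$ and $\eta=e^{-\tau}$, Lemma 3.1 gives (i).

For (ii), split the steps into classes $e^{-2s}\le w_j<e^{-s}$, where $s\in\{t,2t,4t,\ldots\}$ and $s<\Lambda$. There are at most $C\log\Lambda$ classes. By Lemma 4.1, if $C_0$ is large, the points of one class lie in $|\mathcal C|$ balls of radius $e^{-s/(2\nu)}$. By (4.2) and Lemma 3.1, the class has at most $C(1+\tau/s)^d\le C+C(\tau/s)^d$ members. Summing over $s$ proves (ii). ∎

### 4.2 The Upper Bound

**Theorem 4.4.** *Assume (A1)–(A3), and let $\theta_j\in\Theta$ be arbitrary. There is $c>0$ such that, for all sufficiently large $n$,*
$$
r_n\le\exp\big(-\exp(c\min\{n,\ n^{1/d}\log n\})\big).
$$

*Proof.* We first bound the regret in terms of $\varepsilon_j$. Let $x^*$ minimise $f$. By (2.7), $u_j(x^*)\le-r_j+BP_j(x^*)$ with $B=Cn^\kappa$. If $BP_j(x^*)\le r_j/2$, then $\varepsilon_j\ge r_j/2$ by (2.4). Otherwise (2.5) gives $\varepsilon_j\ge\sigma_jr_jh(B/\sigma_j)/(2B)$. In either case,
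$$
r_j\le e^M\varepsilon_j. \tag{4.3}
$$

Let $\tau=c_1\min\{n,L_n\}$, and suppose that $\varepsilon_j\ge\exp(-e^\tau)$ for all $n_0\le j\le n$. By (4.1), all these steps satisfy $w_j\ge\exp(-2e^\tau)$ and $z_j\le Me^{\tau/2}\le e^\tau$. Proposition 4.3 with $t=\tau$ and $\Lambda=2e^\tau$ then counts every step, so that
$$
n-n_0\le C(\tau/\log\tau)^d+C\tau\le C(c_1^d+c_1)n
$$
for large $n$, with $C$ independent of $c_1$. This is false if $c_1$ is small. Hence some $j\le n$ has $\varepsilon_j<\exp(-e^\tau)$, and (4.3) gives $r_n\le r_j\le\exp(M-e^\tau)$. ∎

### 4.3 The Lower Bound

Put $\rho_j=\max_\Omega P_j$.

**Lemma 4.5.** *We have $z_j\le M/\rho_j\le e^{CL_n}$ and $\varepsilon_j\ge\exp(-e^{CL_n})$.*

*Proof.* Lemma 3.2 and (3.1) give $\rho_j\ge e^{-CL_n}$. Let $x$ maximise $P_j$. By (2.5),
$$
\sigma_j\rho_j\,h\Big(\frac{u_j(x)}{\sigma_j\rho_j}\Big)\le\varepsilon_j=\sigma_jp_j\,h\Big(\frac{z_j}{\sigma_j}\Big).
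$$
Since $u_j(x)\le M$, this gives the bound on $\varepsilon_j$. Since $p_j\le\rho_j$ and $h$ is strictly decreasing, it also gives $z_j\le u_j(x)/\rho_j$. ∎

**Theorem 4.6.** *Let $d\ge2$ and $f\sim\mathrm{GP}(0,K_{\theta_-})$. Suppose that the initial design is deterministic, that $\theta_j$, $\sigma_j$ and $x_{j+1}$ are measurable functions of the first $j$ observations, and that (A1) holds almost surely. Then, almost surely on the event that no vertex of $\Omega$ minimises $f$, there are $c,C>0$ such that*
$$
c\,n^{1/d}\log n\le\log\log(1/r_n)\le C\,n^{1/d}\log n\qquad\text{for all large }n.
$$

*Proof.* Assumptions (A2) and (A3) hold almost surely, so Theorem 4.4 gives the first inequality.

Let $\delta_j=\operatorname{dist}(x_{j+1},X_j)$. The function $\mathrm{EI}_j$ is $M$-Lipschitz and vanishes on $X_j$. Hence $\delta_j\ge\varepsilon_j/M\ge\exp(-e^{CL_n})$ by Lemma 4.5. Let $v_i$ be the unit vector pointing from $x_i$ to $x_{j+1}$, and put
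$$
g(x)=\omega_{\theta_-}(x)\,(x-x_{j+1})^{(l)}\prod_{i\le j}v_i\cdot(x-x_i).
$$
This function vanishes on $X_j$ and has $\partial_lg(x_{j+1})\ge c\delta_j^j$. Expanding it in the basis $(\phi_\alpha)$ gives $\|g\|_{\theta_-}\le(Cj)^j$. Given the first $j$ observations, $\partial_lf(x_{j+1})$ is therefore Gaussian with standard deviation at least $(\delta_j/(C_1j))^j$, where $C_1$ is deterministic.

The probability that $|\partial_lf(x_{j+1})|$ is less than $j^{-2}$ times this number is at most $j^{-2}$. Almost surely, none of the derivatives $\partial_lf(x_i)$ is zero. The Borel–Cantelli lemma now shows that, almost surely,
$$
\min_{i\le n}\min_l|\partial_lf(x_i)|\ge\exp(-e^{CL_n})\qquad\text{for all large }n. \tag{4.4}
$$

If no minimiser is a vertex, then $f-\min_\Omega f\ge c\min_l|\partial_lf|^2$ on $\Omega$. Near a minimiser this follows by taking a gradient step in a coordinate in which the minimiser lies in $(-1,1)$. Elsewhere it follows from compactness. Together with (4.4), this proves the second inequality. ∎

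## 5 Distribution of the Evaluation Points

We first show that, on a sub-box $Q$, polynomials of high degree have effectively only a fraction $\mu(Q)$ of their full dimension.

**Lemma 5.1.** *Let $Q\subset\Omega$ be a closed box and $\delta>0$. There is $c>0$ such that, for large $k$, some space of complex functions on $Q$ of dimension at most $(\mu(Q)+\delta)k^d/d!$ approximates every $T_\alpha$ with $|\alpha|\le k$ to uniform accuracy $e^{-ck}$.*

*Proof.* Substitute $x^{(l)}=\cos t^{(l)}$. Then $Q$ becomes a product of intervals $I_l\subset[0,\pi]$, and $\mu(Q)=\prod_l(|I_l|/\pi)$. Each $T_\alpha$ with $|\alpha|\le k$ is an average of exponentials $e^{\mathrm i\beta\cdot t}$ with $\beta\in\mathbb Z^d$ and $|\beta|_1\le k$. It suffices to approximate these.

Fix a small $\epsilon>0$, and put $L=\lfloor\epsilon k\rfloor$ and $s=\lceil\epsilon L\rceil$. Take $2(L+s)+1$ equispaced nodes $t_a$ on the circle. Their trigonometric cardinal functions $\chi_a$ satisfy $|\chi_a|\le1$. For $|p|\le L$, the function $t'\mapsto e^{\mathrm ipt'}\cos^{2s}((t'-t)/2)$ is a trigonometric polynomial of degree at most $L+s$. Interpolating it and setting $t'=t$ gives
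$$
e^{\mathrm ipt}=\sum_ae^{\mathrm ipt_a}\cos^{2s}\Big(\frac{t_a-t}2\Big)\chi_a(t).
$$
For $t\in I_l$, discarding the nodes at distance more than $\epsilon$ from $I_l$ causes an error of at most $e^{-ck}$. The remaining terms lie in a space that does not depend on $p$ and has dimension at most $(|I_l|/(2\pi)+C\epsilon)(2L+1)$.

Tile $\mathbb Z^d$ by cubes of side $2L+1$. The cubes that meet $\{|\beta|_1\le k\}$ contain at most $(1+C\epsilon)2^dk^d/d!$ points in total. For each such cube, with centre $\beta_0$, multiply the tensor product of the univariate spaces by $e^{\mathrm i\beta_0\cdot t}$. The sum of the resulting spaces has dimension at most $(\mu(Q)+C\epsilon)k^d/d!$, where $C$ depends only on $d$. It approximates all the required exponentials with exponentially small error. ∎

**Theorem 5.2.** *Let $d\ge2$ and assume (A1)–(A3). If the sequence $(\theta_j)$ converges, in particular if it is constant, then $n^{-1}\sum_{i\le n}\delta_{x_i}$ converges weakly to the arcsine law $\mu$.*

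*Proof.* Put $m=n^{1/d}$ and $t=\sqrt m$.

*Step 1: most steps nearly maximise the variance.* By Lemma 4.5 and (4.1), every step satisfies $z_j\le e^\tau$ and $w_j\ge e^{-\Lambda}$ with $\tau=CL_n$ and $\Lambda=e^{CL_n}$. By Proposition 4.3(ii), at most $C(\sqrt m\log n)^d+Cm\log n$ steps have $w_j<e^{-t}$. By part (i), applied with $\tau=t$, at most $C\sqrt n$ steps have $z_j\le1$ and $w_j\ge e^{-t}$.

Discard all these steps, together with those for which $j<\sqrt n$. Let $J$ be the set of remaining steps and $N=|J|$. Because $d\ge2$,
$$
n-N=O(\sqrt n\log^dn). \tag{5.1}
$$
For $j\in J$ we have $b_j=w_j\ge e^{-t}$, and hence $p_j=b_j/z_j\ge e^{-t}\rho_j/M$.

*Step 2: a determinant is nearly maximal.* From now on, let $\theta$ be the coordinatewise maximum of $\theta_j$ over $j\in J$, and let $\lambda_\alpha$ refer to this $\theta$. Since $(\theta_j)$ converges, $\theta_j\ge(1-o(1))\theta$ uniformly on $J$. By (3.1), the $n+1$ largest $\lambda_\alpha$ have $|\alpha|\le Cm$. Replacing $\theta$ by $\theta_j$ therefore changes them by a factor $e^{-o(m)}$. Step 1 and Lemma 3.2 give $p_j^2\ge e^{-o(m)}\lambda_{(j+1)}$ for $j\in J$.

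Let $\Gamma$ be the Gram matrix of the vectors $K_\theta(\cdot,x_{j+1})-K_\theta(\cdot,x_1)$, $j\in J$. By (2.3), their Gram–Schmidt lengths are at least $cp_j$. Hence
$$
\det\Gamma\ge e^{-o(nm)}\prod_{j\in J}\lambda_{(j+1)}\ge e^{-o(nm)}\prod_{i\le N}\lambda_{(i)}. \tag{5.2}
$$
For the last inequality, note that the two products differ in at most $n+1-N$ factors. Each factor lies between $e^{-CL_n}$ and $C$, and $(n+1-N)L_n=o(nm)$ by (5.1).

Define a matrix $B$, with rows $j\in J$ and columns $\alpha\in\mathbb N_0^d$, by
$$
B_{j\alpha}=\big[(\omega_\theta T_\alpha)(x_{j+1})-(\omega_\theta T_\alpha)(x_1)\big]\min\{1,\lambda_\alpha/\lambda_{(N)}\}^{1/2}.
$$
Lemma 3.2 gives $\Gamma\preceq CBWB^{\mathsf T}$, where $W=\operatorname{diag}(\max\{\lambda_\alpha,\lambda_{(N)}\})$. By the Cauchy–Binet formula, $\det(BWB^{\mathsf T})\le\det(BB^{\mathsf T})\prod_{i\le N}\lambda_{(i)}$. Comparison with (5.2) yields
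$$
\det(BB^{\mathsf T})\ge e^{-o(nm)}. \tag{5.3}
$$

*Step 3: no box contains too many points.* Fix a closed box $Q$ and $\delta\in(0,1)$, and put $k=\lceil((1+\delta)d!\,n)^{1/d}\rceil$. By (3.1), the columns of $B$ with $|\alpha|>k$ have total Frobenius norm at most $e^{-cm\log m}$. The other entries are bounded by $2$, so $\|B\|\le Cn$.

Suppose that, for infinitely many $n$, at least $(\mu(Q)+6\delta)n$ steps $j\in J$ have $x_{j+1}\in Q$. By Lemma 5.1, the corresponding rows form a matrix within $e^{-cm}$, in operator norm, of a matrix of rank at most $(\mu(Q)+4\delta)n+1$. Thus $B$ has at least $\delta n$ singular values that do not exceed $e^{-cm}$, and
$$
\det(BB^{\mathsf T})\le(Cn)^{2N}e^{-2c\delta nm}.
$$
This contradicts (5.3).

In view of (5.1), the limit superior of the proportion of points in any closed box $Q$ is at most $\mu(Q)$. Applying this to slightly larger boxes shows that every weak limit $\mu'$ satisfies $\mu'(Q)\le\mu(Q)$ for all $Q$. Hence $\mu'\le\mu$, and since both are probability measures, $\mu'=\mu$. ∎

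**Remark 5.3.** The arcsine density is unbounded near the faces of the cube. Over-exploration of the boundary is a familiar phenomenon in Bayesian optimisation (Siivola et al., 2018). Theorem 5.2 shows that, in our setting, it persists in the limit even when the minimiser is interior.

## 6 A Counterexample

Assumption (A3) cannot be removed when $d\ge3$. Let $F=\{x\in\Omega:x^{(1)}=-1\}$ and $a\in\Omega\setminus F$.

**Theorem 6.1.** *Let $d\ge3$, fix $\theta$, and estimate $\sigma_j$ by maximum likelihood. There is an initial design contained in $F\cup\{a\}$ such that, for every $f$ with $f|_F=0$ and $f(a)>0$, all subsequent points lie in $F$.*

*Proof.* Let $a'$ be the projection of $a$ onto $F$, and put
$$
f_0=K_\theta(\cdot,a)-K_\theta(a,a')K_\theta(\cdot,a')=K_\theta(a,a')K_\theta(\cdot,a')\big(e^{\theta^{(1)}(1+x^{(1)})(1+a^{(1)})}-1\big).
$$
This function vanishes on $F$, is positive on $\Omega\setminus F$, and has $\partial_1f_0>0$ on $F$. By compactness, there is $c_0>0$ such that $\partial_1f_0\ge c_0$ wherever $f_0\le c_0$ in $\Omega$. The algorithm is invariant under positive scaling of $f$, so we may assume that $f=f_0$ on $F\cup\{a\}$.

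An element of $\mathcal H_\theta$ that is constant on $F\cup\{a\}$ is zero there, because it is entire and vanishes at infinity. Such an element is orthogonal to $f_0$. Hence $f_0$ lies in the closed span of the differences $K_\theta(\cdot,x)-K_\theta(\cdot,x')$ with $x,x'\in F\cup\{a\}$. When $X_j\subset F\cup\{a\}$, the function $g_j$ is the projection of $f_0$ onto the span of the differences with $x,x'\in X_j$. Given a small $\eta>0$, we can therefore choose an initial design in $F\cup\{a\}$, as large as we like, with $\|f_0-g_{n_0}\|_\theta\le\eta$.

Suppose inductively that $X_j\subset F\cup\{a\}$. Then $y_j=0$ and $\|f_0-g_j\|_\theta\le\eta$, so that
$$
c/j\le\sigma_j^2\le C/j,\qquad|f_0-u_j|\le\eta P_j,\qquad|\partial_1f_0-\partial_1u_j|\le C\eta .
$$
Repeat the proof of Lemma 3.2 using only indices with $\alpha^{(1)}=0$. Because $d\ge3$, this gives
$$
\max_FP_j\ge\exp(-Cj^{1/(d-1)}\log j)=e^{-o(j)},
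$$
uniformly over designs. On $F$ we have $u_j\le\eta P_j$, so (2.5) gives $\varepsilon_j\ge\exp(-\eta^2/\sigma_j^2-o(j))$. By (4.1), $z_j\le2\eta$ if $n_0$ is large. It follows that $f_0(x_{j+1})\le6\eta\le c_0$, and so $\partial_1u_j(x_{j+1})\ge c_0-C\eta$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $t=z_j/\sigma_j$. The Mills ratio bound $\varphi(t)\le(1+t_+)\Phi(-t)$ shows that, at $x_{j+1}$,
$$
\partial_1\mathrm{EI}_j=-\Phi(-t)\,\partial_1u_j+\sigma_j\varphi(t)\,\partial_1P_j\le\Phi(-t)\,(-c_0+C\eta+C\sigma_j).
$$
This is negative if $\eta$ is small and $n_0$ is large. Since $x_{j+1}$ is a maximiser, it must lie in $F$. ∎

For example, take $a=0$ and $f(x)=(1+x^{(1)})(1-2x^{(1)})$. Then $r_n=2$ for every $n\ge n_0$. Multiplying $f$ by $\omega_\theta$ gives a counterexample in $\mathcal H_\theta$.

## 7 Conclusion

For generic objectives in a class that contains the RKHS, the polynomials and the sample paths of the prior, expected improvement with the Gaussian kernel converges doubly exponentially. Maximum likelihood estimation of the variance does not change the form of the rate. When $d\ge2$ and the lengthscales converge, the limiting design does not depend on the objective.

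The results are asymptotic and assume exact evaluations, exact maximisation, and lengthscales in a compact set. We have not determined whether convergence can fail without (A3) when $d=2$, or whether (A2) can be weakened to real analyticity.
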